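\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}[theorem]{\sc Lemma}
\newtheorem{proposition}[theorem]{\sc Proposition}
\newtheorem{corollary}[theorem]{\sc Corollary}
\newtheorem{definition}[theorem]{\sc Definition}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\V}{\mathcal V}
\newcommand{\Ch}{\mathcal C}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\spn}{span}

\begin{document}
\title{When Thompson Sampling Learns from Stochastic Binary Feedback with a Diagonal Bayesian Classifier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study repeated choice among finitely many alternatives whose successes and failures follow a logistic or probit model. In practice the posterior on the weights is usually replaced by a Gaussian with diagonal covariance. We determine the sets of alternatives on which Thompson sampling still learns under this replacement. The criterion asks whether the solutions of an explicit design problem span the alternatives. If they can fail to span, the Bayesian regret is linear under every independent Gaussian prior. This holds for the online Laplace update, for assumed density filtering, and even for a classifier retrained on all the data. If they always span, the retrained classifier has sublinear regret for almost every prior mean. For generic feature values, the regret is linear unless every alternative has a feature of its own. We also find the amount of forced exploration that repairs the online updates on two-level designs, and prove that the knowledge gradient policy remains asymptotically optimal with these updates on dense features.
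\end{abstract}

\section{Introduction}
Many decisions have to be learned by trial, and a trial often reports only whether it succeeded. A standard approach describes each alternative by features, models the outcome with a Bayesian linear classifier, and lets the posterior guide the next trial. The posterior has no convenient form, so one stores a mean and a variance for each weight and discards the correlations. This belief model appears in several applications:
\begin{itemize}
\item Expensive experiments. Wang, Wang and Powell \cite{WWP} combine it with the knowledge gradient (KG) policy, for laboratory and medical decisions.
\item Online advertising. Graepel et al.\ \cite{Graepel} update it by assumed density filtering. Chapelle and Li \cite{CL} update it by a Laplace approximation and select advertisements by Thompson sampling.
\item Page layout. Hill et al.\ \cite{Hill} apply Thompson sampling to it, with features for the components of a page and their interactions.
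\end{itemize}
The usual guarantees concern the exact posterior. With that posterior, KG is asymptotically optimal \cite{WWP} and Thompson sampling has Bayesian regret $O(\sqrt N)$ after $N$ trials \cite{RVR}. The experiments in \cite{WWP} run both policies on the diagonal belief. We ask whether the policies that are actually run find the best alternative.

There is a growing literature on Thompson sampling with approximate inference. Riquelme et al.\ \cite{Riq} report that a diagonal precision matrix can perform well in simulations. The closest theoretical work is that of Phan et al.\ \cite{Phan}. They construct approximations of small divergence that cause linear regret, observe under-exploration by mean-field inference in simulations, and show that forced exploration with non-summable probabilities restores sublinear regret for a class of approximations. Regret bounds are known when the inference error stays bounded \cite{HLZ}, and for variational Gaussians with full covariance \cite{VITS}. These results do not say on which problems the diagonal classifiers learn.

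A related line of work concerns incomplete learning. Slivkins et al.\ \cite{SXZ} characterize the failure of the greedy policy by the existence of a decoy, a false model that agrees with the truth on the alternative being played. Our lower bound also ends with a decoy and a change of measure, as in \cite{LR}. The new difficulty is that Thompson sampling generally keeps exploring forever, so we must first find out what it explores. We show that it carries out a vertex-direction iteration of the kind Wynn \cite{Wynn} introduced for optimal design. Reaching an attractor and then staying near it is a standard strategy in stochastic approximation \cite{Ben}. One-pass Gaussian updates with full covariance have been analyzed in \cite{VW,Lee}.

Our contributions are the following. 1.~We give a condition on the alternatives under which Thompson sampling has linear Bayesian regret with each of the diagonal classifiers, although the model and the prior are correct. For the retrained classifier and almost every prior mean, the condition is necessary and sufficient (Theorem~\ref{main}). 2.~We turn the condition into a test on the faces of a polytope. For generic features, it holds whenever there are at least as many alternatives as weights (Theorem~\ref{geom}, Corollary~\ref{private}). 3.~On two-level designs, we show that forced exploration with probabilities $p_n$ repairs the online updates exactly when $\sum p_n/n=\infty$ (Theorem~\ref{force}). 4.~For dense features, we prove the asymptotic optimality of KG as implemented in \cite{WWP} (Theorem~\ref{kg}).

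Section~\ref{sec:prob} sets up the problem and Section~\ref{sec:back} recalls the classifiers. Section~\ref{sec:cons} treats their consistency and the KG policy. Section~\ref{sec:ts} contains the results on Thompson sampling, and Section~\ref{sec:ex} gives examples. All proofs are in the appendices.

\section{Problem formulation}\label{sec:prob}
Let $\X\subset\R^d$ consist of $M\ge2$ alternatives. Feature $j$ is \emph{active} at $x$ if $x_j\ne0$. We assume that every feature is active somewhere and that the first is an intercept, $x_1=1$. A feature is \emph{private} to $x$ if it is active at $x$ only. Let $P$ be the convex hull of $\X$ and $\V$ its set of vertices.

At time $n=0,1,\dots$ the learner measures $x^n\in\X$ and observes $y^{n+1}\in\{-1,+1\}$. Given the past and the weight vector $w$, measuring $x$ yields $y$ with probability $\sigma(y\theta_x)$, where $\theta_x=w\cdot x$. The link $\sigma$ is the logistic function or the normal distribution function $\Phi$. Under the prior, the $w_j\sim\mathcal N(m^0_j,1/q^0_j)$ are independent. The offline goal is to recommend a maximizer of $\theta_x$. The online goal is to keep the Bayesian regret
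\[
R_N=\E\sum_{n<N}\Big(\max_{x\in\X}\sigma(\theta_x)-\sigma(\theta_{x^n})\Big)
\]
small. We call the regret \emph{linear} if $\liminf R_N/N>0$ and \emph{sublinear} if $R_N/N\to0$.

The belief state $(m^n,q^n)$ holds a mean and a precision for each weight. Thompson sampling draws independent $\widehat w_j\sim\mathcal N(m^n_j,\alpha/q^n_j)$ and measures the maximizer of $\widehat w\cdot x$. The variance factor $\alpha>0$ is an arbitrary constant. This policy measures only vertices, and gives every vertex positive probability at every step.

\section{Background: Diagonal Bayesian linear classification}\label{sec:back}
Write $\lambda=\sigma'/\sigma$. For both links $\lambda>0$ and $-1\le\lambda'<0$.

\subsection{Recursive classifiers}
Given the state $(m,q)$ and an observation $(x,y)$, put $\mu=m\cdot x$ and $v=\sum_jx_j^2/q_j$. The updates used in \cite{WWP} have the form
\begin{equation}\label{upd}
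m_j\leftarrow m_j+y\,g\,x_j/q_j,\qquad q_j\leftarrow q_j+h_jx_j^2 .
\end{equation}
The online Laplace approximation, for either link, takes
\[
g=\lambda(y\mu+vg),\qquad h_j=-\lambda'(y\mu+vg).
\]
The first equation has a unique solution. For the logistic link this is the update of \cite{CL} with batches of size one. Assumed density filtering for the probit link \cite{Graepel} takes, with $z=y\mu/\sqrt{1+v}$,
\[
g=\frac{\lambda(z)}{\sqrt{1+v}},\qquad h_j=\frac{-\lambda'(z)}{1+v+\lambda'(z)x_j^2/q_j}.
\]
We call these three updates the \emph{recursive classifiers}.

\subsection{The retrained classifier}
A recursive classifier discards the correlations and also the past data. The \emph{retrained classifier} discards only the correlations. Its mean $m^n$ is the mode of the exact posterior, and $q^n$ is the diagonal of the Hessian of the negative log posterior at the mode:
\[
q^n_j=q_j^0-\sum_{i<n}\lambda'(y^{i+1}m^n\cdot x^i)\,(x^i_j)^2 .
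\]

\section{Consistency and the knowledge gradient policy}\label{sec:cons}
Fix $w$. The expected loss of the prediction $\mu$ at $x$ is
\[
L_x(\mu)=-\sigma(\theta_x)\log\sigma(\mu)-\sigma(-\theta_x)\log\sigma(-\mu).
\]
It is minimized at $\theta_x$ and satisfies $0<L_x''\le1$. Let $I_x=L_x''(\theta_x)$. We write $N_x$ for the number of measurements of $x$ so far, and $f_x$ for the fraction of them that succeeded.

The retrained classifier is accurate on every well-sampled alternative, however unbalanced the sample is.

\begin{lemma}\label{map}
Fix $\Y\subset\X$ and finitely many observations on $\X\setminus\Y$. There is a constant $C$ such that the following holds for all small $\eps$. If $N_x\ge1/\eps$ and $|f_x-\sigma(\theta_x)|\le\eps$ for all $x\in\Y$, then the retrained mean satisfies $|m|\le C$ and $|m\cdot x-\theta_x|\le C\eps$ for all $x\in\Y$.
\end{lemma}

Under random sampling every classifier converges, without projection or warm start.

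\begin{proposition}\label{iid}
Let the alternatives be drawn independently from a distribution $\pi$, and let every feature be active somewhere on its support. For each classifier and each initial state, almost surely, $m^n\cdot x\to\theta_x$ on the support of $\pi$ and $q^n_j/n\to\sum_x\pi_xI_xx_j^2$.
\end{proposition}

We now turn to the KG policy of \cite{WWP}. In state $s$ it predicts $p(y|x,s)=\sigma(y\mu/\sqrt{1+cv})$, with $c=\pi/8$ for the logistic link and $c=1$ for the probit link. Let $V(s)=\max_xp(+1|x,s)$, and let $T(s,x,y)$ be the updated state. The knowledge gradient is
\[
\nu_x(s)=\sum_{y=\pm1}p(y|x,s)\,V(T(s,x,y))-V(s).
\]
The policy chooses uniformly among the alternatives whose $\nu_x$ is within a fixed positive tolerance of the largest.

\begin{theorem}\label{kg}
Suppose that no alternative has a zero entry. Under the KG policy with any recursive classifier, for every $w$, almost surely $p(+1|x,s^n)\to\sigma(\theta_x)$ for all $x$. In particular the recommendation is optimal for all large $n$.
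\end{theorem}

As in the argument of \cite{WWP} for the exact posterior, the tolerance eventually makes the sampling uniform. An online policy cannot afford uniform sampling.

\section{Thompson sampling for the diagonal belief model}\label{sec:ts}
\subsection{The alternatives that continue to be explored}
Let $w$ have a unique best alternative $b$. Put
\[
J=\{j:b_j=0\},\qquad \V_b=\V\setminus\{b\},\qquad \Delta_x=w\cdot(b-x).
\]
Suppose that the learner believes $w$ and mostly measures $b$. These measurements inform only the number $w\cdot b$, but they shrink the variance of every weight outside $J$. Further exploration is therefore driven by the features in $J$. For $J\ne\emptyset$, $x\in\V_b$ and $q\in(0,\infty)^J$, define
\[
u_x=\big(x_j^2/\Delta_x^2\big)_{j\in J},\qquad
s_x(q)=\sum_{j\in J}\frac{u_{xj}}{q_j},\qquad
\varphi(q)=\prod_{j\in J}q_j^{1/|J|}.
\]
The alternative most likely to beat $b$ in a draw is the one with the largest score $s_x$. Since $\nabla\varphi(q)\cdot u_x=\varphi(q)s_x(q)/|J|$, it also gives the steepest ascent of $\varphi$ among the directions $u_x$.

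Let $q^*$ maximize $\varphi$ over the convex hull of the $u_x$, and put $\varphi^*=\varphi(q^*)$. The maximizer is positive and unique, because $\log\varphi$ is strictly concave. Call a probability vector $\gamma$ on $\V_b$ an \emph{optimal design} if $\sum\gamma_xu_x=q^*$. The optimality condition says that $s_x(q^*)\le|J|$ for all $x$, with equality on the support of every optimal design.

\begin{definition}
The challengers at $w$ are $\Ch(w)=\{x\in\V_b:s_x(q^*)=|J|\}$, with $\Ch(w)=\emptyset$ if $J=\emptyset$. The set $\X$ is trapping if, for some $w$ with a unique best alternative $b$, the linear span of $\{b\}\cup\Ch(w)$ does not contain $\X$.
\end{definition}

This property depends on $\X$ alone. It does not involve the link, the prior or $\alpha$.

Call $w$ \emph{regular} if it has a unique best alternative $b$ and, for every optimal design $\gamma$, the span of $b$ and the support of $\gamma$ contains $\Ch(w)$.

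\begin{lemma}\label{reg}
If $w$ has a unique best alternative, then $\Ch(w')\subset\Ch(w)$ for all $w'$ near $w$. Lebesgue-almost every $w$ is regular.
\end{lemma}

\subsection{Behavior and asymptotic regret}
The next theorem is our main result.

\begin{theorem}[Linear or sublinear regret]\label{main}
Fix the prior precisions $q^0$ and the variance factor $\alpha$.
\begin{itemize}
\item[(a)] If $\X$ is trapping, Thompson sampling has linear Bayesian regret for every prior mean, with each recursive classifier and with the retrained classifier.
\item[(b)] If $\X$ is not trapping, Thompson sampling with the retrained classifier has sublinear Bayesian regret for Lebesgue-almost every prior mean.
\end{itemize}
\end{theorem}

In case (a), with positive probability the policy measures one inferior alternative with limiting frequency one, and measures the best alternative only finitely often.

\subsection{Recognizing trapping sets}
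Call a face of $P$ \emph{covering} if it is a proper face and every feature is active somewhere on it. Recall that $P$ is \emph{simple} if each vertex lies on exactly $\dim P$ edges.

\begin{theorem}\label{geom}
If $P$ has a covering face, then $\X$ is trapping. If $P$ is simple, the converse also holds.
\end{theorem}

Sublinear regret thus requires every facet of $P$ to lie in a coordinate hyperplane.

\begin{corollary}\label{private}
If the alternatives are linearly independent, then $\X$ is trapping if and only if some alternative has no private feature. For any fixed pattern of zero entries, the same equivalence holds for almost every choice of the nonzero entries other than the intercept. If every alternative has a private feature, Theorem~\ref{main}(b) holds for every prior mean.
\end{corollary}

Private features for all alternatives require $d>M$. For generic features, the diagonal classifier therefore fails whenever the model is smaller than a lookup table.

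\subsection{Forced exploration}
Now suppose that at time $n$ the learner measures a uniformly random alternative with probability $p_n\to0$, and otherwise uses Thompson sampling.

\begin{theorem}\label{force}
\begin{itemize}
\item[(a)] With the retrained classifier, the regret is sublinear if $\sum p_n=\infty$.
\item[(b)] With a recursive classifier, the regret is linear if some vertex has no zero entry and $\sum p_n/n<\infty$. This remains true with variance factors $0<\alpha_n=O(n/(\log\log n)^2)$.
\item[(c)] With a recursive classifier, $\X\subset\{-1,1\}^d$ and equal prior precisions, the regret is sublinear if and only if $\sum p_n/n=\infty$.
\end{itemize}
\end{theorem}

Part (a) is the remedy of \cite{Phan}. By part (b), it does not carry over to the recursive classifiers, for which even $p_n=1/\log^2n$ is too little.

\section{Examples}\label{sec:ex}
Each example includes an intercept.
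\begin{itemize}
\item Dense features. A vertex without zero entries is a covering face. This applies to the synthetic problems of \cite{WWP}, and to an A/B test coded as $\{(1,0),(1,1)\}$.
\item Slates. Choose $r$ of $K$ items, $2\le r<K$, with one indicator per item. The slates that contain a given item form a covering face.
\item Pairwise interactions. Take at least three factors, each with at least two levels, and an indicator for every level and every pair of levels, as in \cite{Hill}. Color the levels of each factor red and blue, using both colors. Among the first three factors, the number of pairs with different colors is linear in the features. Its maximizers are the layouts in which these three colors are not all equal, and they form a covering face.
\item Main effects. With one indicator for every level of every factor, $P$ is a product of simplices with no covering face, so $\X$ is not trapping. Dropping the indicator of one reference level makes $\X$ trapping, since the layouts that avoid this level then form a covering face.
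\item Assignments. The permutation matrices of order at least three have no covering face, yet they are trapping. Take $b$ to be the identity and $\Delta_x=l/2$, where $x$ moves $l$ points. Weight $\beta=2$ on each transposition gives $\|x\|_\beta^2=l/2$ in the certificate \eqref{cert} below. The challengers are therefore the transpositions, and with $b$ they span only symmetric matrices.
\end{itemize}

Theorem~\ref{main} does not estimate the probability of failure. For similar alternatives it can approach that of a coin toss.

\begin{proposition}\label{coin}
Let $d\ge2$, let $\X=\{(1,\dots,1,1\pm\delta)\}$, and use the standard normal prior and any recursive classifier. Let $F_\delta$ be the probability that Thompson sampling eventually measures only the inferior alternative. Then $F_\delta\to\pi^{-1}\arccos(d^{-1/2})$ as $\delta\downarrow0$.
\end{proposition}

\section{Conclusion}
A diagonal classifier treats a measurement as evidence about each of its active weights separately. Under Thompson sampling, this confines long-run exploration to the challengers of a design problem. The regret is linear whenever the challengers can fail to span the alternatives, and this is the generic situation. For the retrained classifier the criterion is exact, up to a null set of prior means. For the recursive classifiers we have proved only the failure direction. Whether they learn on every non-trapping set remains open, as does the corresponding criterion with contexts.

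\appendix
\section{Proofs of consistency}\label{app:cons}
Throughout, the constants $c,C>0$ may depend on $\X$, $w$, the prior and $\alpha$. They do not depend on time or on $\eps$. We write $Q=\operatorname{diag}(q)$ and $\bar v=\sum_j1/q_j$.

Precisions never fall below their initial values, so $v$ is bounded. Since $\lambda$ is decreasing and $1$-Lipschitz, each recursive classifier satisfies
\begin{equation}\label{glob}
0<h_j\le1,\qquad 0<g\le C\big(1+(y\mu)^-\big),\qquad |g-\lambda(y\mu)|\le Cv(1+|\mu|).
\end{equation}
For $\mu$ in a bounded set we also have $h_j\ge c$, and averaging over the outcome gives
\begin{equation}\label{loc}
\E[yg]=-L_x'(\mu)+O(v),\qquad \E[h_j]=L_x''(\mu)+O(v).
\end{equation}
We use the Robbins--Siegmund theorem \cite{RS}. Suppose nonnegative adapted sequences satisfy $\E_n Z_{n+1}\le(1+a_n)Z_n+b_n-c_n$. Then $Z_n$ converges and $\sum c_n<\infty$, almost surely on the event $\sum(a_n+b_n)<\infty$.

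\subsection{Proof of Lemma~\ref{map}}
For a system of full column rank and any positive weights, the weighted least squares solution is a convex combination of the solutions of the nonsingular square subsystems \cite{BT}. Its norm is therefore at most a constant times the largest right-hand side, whatever the weights are.

Let $F_0$ be the negative log prior plus the loss of the fixed observations, and let $\widehat\theta_x=\sigma^{-1}(f_x)=\theta_x+O(\eps)$. By the mean value theorem, the mode satisfies
\begin{equation}\label{foc}
\nabla F_0(m)+\sum_{x\in\Y}N_x\omega_x\,(m\cdot x-\widehat\theta_x)\,x=0
\end{equation}
with $\omega_x>0$. The loss of a fixed observation has derivative $-y\lambda(y\mu)=-y\lambda(0)+\omega\mu$ with $\omega>0$, and the constant terms can be absorbed into $m^0$. So \eqref{foc} is the normal equation of a weighted least squares problem with fixed rows, including the unit vectors, and bounded right-hand sides. Hence $|m|\le C$ and $\omega_x\ge c$.

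By \eqref{foc}, the bounded vector $\nabla F_0(m)$ equals $\sum_{x\in\Y}\kappa_xx$ with bounded $\kappa_x$. Then \eqref{foc} is the normal equation, on $\spn\Y$, of the system
\[
(m-w)\cdot x=\widehat\theta_x-\theta_x-\kappa_x/(N_x\omega_x),\qquad x\in\Y .
\]
Its right-hand sides are $O(\eps)$, which proves the lemma. \qed

\subsection{Proof of Proposition~\ref{iid}}
For the retrained classifier, use Lemma~\ref{map} and the law of large numbers. For the others, put $L(m)=\sum_x\pi_x(L_x(m\cdot x)-L_x(\theta_x))$. This function is convex and nonnegative, has a bounded Hessian, and is coercive in the predictions on the support of $\pi$. Primes on $m$ and $q$ denote values after one step.

\emph{Probit link.} Here $-\lambda'(z)\to1$ as $z\to-\infty$, so $-\lambda'$ is bounded below on each half-line $(-\infty,C]$. The outcome satisfies $y\mu\le0$ with probability at least $c$. In that case $\lambda'$ is evaluated at a point not exceeding $v\lambda(0)$, so $h_j\ge c$. Thus $q_j^n\ge cn$ eventually, and $\sum\bar v^2<\infty$. Since $-\log\Phi(z)\ge z^2/2$ for $z\le0$, the squared predictions are at most $C(1+L)$. Taylor's formula and \eqref{glob} give
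\[
\E L(m')\le L(m)-\nabla L^TQ^{-1}\nabla L+C\bar v^2(1+L(m)).
\]

\emph{Logistic link.} Here $g$ and $\nabla L$ are bounded, $-\lambda'=\sigma'$, and $\sigma'(z+t)\le e^{|t|}\sigma'(z)$. Hence $h_j\ge c\sigma'(\mu)$ and $|g-\lambda(y\mu)|\le C\sigma'(\mu)v$. Put $H_j=\sum_x\pi_x\sigma'(m\cdot x)x_j^2$. The second-order Taylor term is at most $C\sum_jH_j/q_j^2$. So is the error from replacing $g$ by $\lambda(y\mu)$ in the first-order term, because $|x_j|\le Cx_j^2$ on $\X$. Also $\E[1/q_j-1/q_j']\ge cH_j/q_j^2$. For a large constant $C_1$ we obtain
\[
\E\big[L(m')+C_1\bar v'\big]\le L(m)+C_1\bar v-\nabla L^TQ^{-1}\nabla L .
\]

For both links, the Robbins--Siegmund theorem and $q_j^n\le Cn$ show that $L(m^n)$ converges and $\sum|\nabla L(m^n)|^2/n<\infty$. The predictions are bounded and the gradient tends to zero along a subsequence. So the limit of $L(m^n)$ is the minimum, zero. The limit of $q^n/n$ follows from \eqref{loc} and the martingale law of large numbers. \qed

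\subsection{Proof of Theorem~\ref{kg}}\label{app:kg}
We first show that, when no entry is zero, all $q_j^n\to\infty$ under \emph{every} policy. For the probit link, $h_j\ge c$ with probability at least $c$ at every step, as above.

For the logistic link, the precisions are all bounded or all divergent. Put $Z=(m-w)^TQ(m-w)/\det Q$. Since $Q'/\det Q'\preceq Q/\det Q$,
\[
Z'\le Z+\frac{2yg(\mu-\theta_x)+g^2v}{\det Q}.
\]
Given the chosen alternative, the mean of the numerator tends to $-\infty$ as $|\mu|\to\infty$. On the event that $q^n$ is bounded, $h_j\to0$ and hence $|\mu|\to\infty$. On this event the positive parts of the displayed drift are summable and the negative parts are not. By the Robbins--Siegmund theorem the event has probability zero.

The prediction $p(y|x,s)$ is Lipschitz in $(\mu,v)$, so $|V(T(s,x,y))-V(s)|\le C(1+g)\bar v$. The sum $\sum_yp(y|x,s)g$ is bounded: for the logistic link $g\le1$, and for the probit link we use \eqref{glob} and the Gaussian tail. Hence $|\nu_x|\le C\bar v\to0$. From the stopping time at which $2C\bar v$ falls below the tolerance, the policy samples uniformly. Apply Proposition~\ref{iid} from that time. \qed

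\section{Proofs of the geometric results}
We write $x_J$ for the restriction of $x$ to $J$. For weights $\beta\ge0$ on $\V_b$ such that $q_j=\sum_a\beta_aa_j^2>0$ for all $j\in J$, put $\|x\|_\beta^2=\sum_{j\in J}x_j^2/q_j$. Call $\beta$ a \emph{certificate} for $w$ if
\begin{equation}\label{cert}
\|x\|_\beta\le\Delta_x\quad(x\in\V_b),\qquad\text{with equality when }\beta_x>0 .
\end{equation}
In that case $\sum\beta_a\Delta_a^2=|J|$, so $q/|J|$ lies in the hull of the $u_x$ and satisfies the optimality condition. Thus $\Ch(w)$ is the set where equality holds in \eqref{cert}. Conversely, an optimal design $\gamma$ gives the certificate $\beta_x=|J|\gamma_x/\Delta_x^2$.

\subsection{Proof of Lemma~\ref{reg}}
The unique maximizer $q^*$ is continuous in $w$, so strict inequalities $s_x(q^*)<|J|$ persist under small changes. This is the first claim.

Fix $b$, a set $S\subset\V_b$, and a vertex $x\notin\spn(\{b\}\cup S)$. If an optimal design has support $S$, then $q^*$ equals the maximizer $q^S$ of $\varphi$ over the hull of $\{u_a:a\in S\}$. If moreover $x\in\Ch(w)$, then $\Delta_x^2=|J|^{-1}\sum_{j\in J}x_j^2/q_j^S$. Along a line orthogonal to $b$ and $S$ but not to $x$, the vector $q^S$ is constant, so this equation has at most two solutions. By Fubini's theorem such $w$ form a null set. There are finitely many choices of $(b,S,x)$. \qed

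\subsection{Proof of Theorem~\ref{geom}}
For a face $F$, define $\Ch_F(w)$ by applying the definition to the alternatives in $F$, with the features inactive on $F$ deleted. Fix a vertex $b$. We claim that for each face $F\ni b$ there is a $w$ such that $b$ is uniquely best in $F$ and the vectors $a_J$, $a\in\Ch_F(w)$, are linearly independent. By Lemma~\ref{reg} such $w$ form an open set.

The claim is trivial for $F=\{b\}$. Otherwise let $F'\ni b$ be a facet of $F$, and let $w'$ satisfy the claim for $F'$. Because of the intercept, there is a vector $\ell$ with $\ell\cdot x=0$ on $F'$ and $\ell\cdot x>0$ on $F\setminus F'$. Let $K\subset J$ be the set of features active somewhere on $F$ and nowhere on $F'$.

If $K=\emptyset$, take $w=w'-\Lambda\ell$ with $\Lambda$ large. A certificate for $w'$ on $F'$ is then a certificate for $w$ on $F$, and $\Ch_F(w)=\Ch_{F'}(w')$.

Suppose $K\ne\emptyset$. On $F$, each feature in $K$ is a nonzero multiple of $\ell\cdot x$. The vectors $(b-x)/(\ell\cdot x)$ are distinct for distinct vertices $x$ of $F$ outside $F'$. After perturbing $w'$, the numbers $D_x=\Delta_x(w')/(\ell\cdot x)$ are therefore distinct. Let $a$ minimize $D_x$, let $S'=\Ch_{F'}(w')$, and let $\beta'$ be a certificate for $w'$. Extend $\beta'$ to $\beta$ by setting $\beta_a=t$. As $t\downarrow0$,
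\[
\|x\|_\beta\to\|x\|_{\beta'}\quad(x\in F'),\qquad
\frac{\|x\|_\beta}{\ell\cdot x}=\frac{\sqrt{|K|/t}}{\ell\cdot a}+o(1)\quad(x\in F\setminus F').
\]
The vectors $b-x$, $x\in S'$, are independent. So we can choose $w''\to w'$ with $\Delta_x(w'')=\|x\|_\beta$ on $S'$. Put $w=w''-\Lambda\ell$, with $\Lambda$ chosen so that $\Delta_a(w)=\|a\|_\beta$. For small $t$ the strict inequalities on $F'$ persist. For the other vertices $x\notin F'$,
\[
\frac{\Delta_x(w)-\|x\|_\beta}{\ell\cdot x}=D_x-D_a+o(1)>0 .
\]
Hence $\Ch_F(w)=S'\cup\{a\}$. Among these only $a$ is active on $K$, so independence is preserved. The claim follows by induction.

A covering face lies in a covering facet $F'$. The case $K=\emptyset$ with $F=P$ gives $\{b\}\cup\Ch(w)\subset F'\subset\ell^\perp$. So $\X$ is trapping.

Conversely, let $P$ be simple with no covering face. Let $b$ be uniquely best for $w$, with neighbors $b^1,\dots,b^D$. Every vertex satisfies $x-b=\sum_ic_i(x)(b^i-b)$ with $c_i(x)\ge0$. Some feature $j_i\in J$ vanishes on the facet $c_i=0$, so it is a nonzero multiple of $c_i$. In particular the $b^i_J$ are independent. If $x\in\V_b$ is not a neighbor, at least two of the $c_i(x)$ are positive. For a certificate $\beta$, the triangle inequality is then strict:
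\[
\|x\|_\beta<\sum_ic_i(x)\|b^i\|_\beta\le\sum_ic_i(x)\Delta_{b^i}=\Delta_x .
\]
Thus only neighbors are challengers. Since $q^*_{j_i}>0$, every $b^i$ is a challenger. With $b$ they span $\X$. \qed

\medskip
The construction gives a further fact that we need below.

\begin{lemma}\label{inj}
If $\X$ is trapping, the vector $w$ in the definition can be chosen so that $x\mapsto x_J$ is injective on $\spn\{a-b:a\in\Ch(w)\}$.
\end{lemma}
\begin{proof}
If there is a covering face, use the vector just constructed. Otherwise each facet through $b$ spans the hyperplane $x_j=0$ of the affine hull of $P$, for some $j\in J$. These hyperplanes meet only at $b$. So the restriction is injective on all of $\spn(\X-b)$.
\end{proof}

\subsection{Proof of Corollary~\ref{private}}
For independent alternatives $P$ is a simplex. The facet opposite $x$ is covering exactly when $x$ has no private feature, so Theorem~\ref{geom} applies. Alternatives that all have private features are independent.

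It remains to show that, generically, a set with no covering face is independent. Let $D=\dim P$ and take a flag $\emptyset=F_{-1}\subset F_0\subset\dots\subset F_D=P$. Choose a vertex $a^i\in F_i\setminus F_{i-1}$, a facet that contains $F_{i-1}$ but not $a^i$, and a feature $j_i$ that vanishes on this facet. The matrix $(a^i_{j_k})_{0\le i,k\le D}$ is triangular with nonzero diagonal.

Suppose there is a further alternative $x$. Add its row and the intercept column to this matrix. The determinant vanishes, because $\X$ has rank $D+1$. As a polynomial in the free entries it is not identically zero, since setting the free entries of $x$ to zero leaves plus or minus the product of the diagonal. The entries therefore lie in one of finitely many null sets.

The last assertion is proved at the end of Appendix~\ref{app:b}. \qed

\section{Proof of Theorem~\ref{main}}
\subsection{How exploration is allocated}
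Fix a vertex $b$, and call a measurement of any other alternative a \emph{departure}. In the state $(m,q)$ put
\[
z_x=\frac{m\cdot(b-x)}{\sqrt{\alpha\sum_j(b_j-x_j)^2/q_j}},\qquad z=\min_{x\in\V_b}z_x .
\]
For $0<\delta<1/3$, call a departure to $x$ \emph{typical} if $z_x^2\le(1+\delta)z^2$. The policy chooses $x$ with probability at most $\Phi(-z_x)$, and departs with probability at least $\Phi(-z)$. The function $\Phi(-t)e^{t^2/2}$ is decreasing. Hence, when $z\ge0$,
\begin{equation}\label{tail}
\Pr(\text{departure})\le Me^{-z^2/2},\qquad \Pr(\text{atypical}\mid\text{departure})\le Me^{-\delta z^2/2}.
\end{equation}

Let $J\neq\emptyset$, and let $\bar w$ be a reference vector whose unique best alternative is $b$. Define $\Delta_x$, $u_x$ and $q^*$ from $\bar w$, and $I_x$ from the true weights. Put
\[
t_x=I_x\Delta_x^2,\qquad k=\sum_{x\in\V_b}N_x,\qquad \Gamma=\sum_{x\in\V_b}N_xt_x,\qquad \bar q=\sum_{x\in\V_b}N_xt_xu_x .
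\]
Thus $\bar q_j=\sum_xN_xI_xx_j^2$, the ratio $\Gamma/k$ is bounded above and below, and $\bar q/\Gamma$ lies in the hull of the $u_x$.

\begin{lemma}\label{alloc}
Let $\rho$ be sufficiently small in terms of $\delta$, and suppose that
\begin{gather}
|(m-\bar w)\cdot x|\le\rho\quad(x\in\X),\qquad |q_j/\bar q_j-1|\le\rho\quad(j\in J),\label{near}\\
1/\rho\le\bar q_j\le\rho\,q_i\qquad(j\in J,\ i\notin J).\label{sep}
\end{gather}
Then every typical departure $x$ satisfies
\[
s_x(\bar q)\ge(1-2\delta)\max_as_a(\bar q),\qquad \varphi(\bar q+t_xu_x)\ge\varphi(\bar q)+(1-3\delta)\,t_x\varphi^* .
\]
\end{lemma}
\begin{proof}
We have $\max_as_a(\bar q)\ge c/\min_j\bar q_j$. So the hypotheses give $1/(\alpha z_x^2)=s_x(\bar q)+O(\rho)\max_as_a(\bar q)$ for all $x\in\V_b$. The first inequality follows. Since $\varphi$ is concave and homogeneous of degree one,
\[
\max_a\nabla\varphi(\bar q)\cdot u_a\ge\nabla\varphi(\bar q)\cdot q^*\ge\varphi^* .
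\]
Hence $\nabla\varphi(\bar q)\cdot u_x\ge(1-2\delta)\varphi^*$. Along the step, each partial derivative of $\varphi$ changes by a factor $1+O(\rho)$. This gives the second inequality.
\end{proof}

\subsection{Proof of part (b)}\label{app:b}
Let $\Y$ be the set of alternatives measured infinitely often, and let $H=\spn\Y$. Let $\ell_0$ be the total loss of the finitely many other observations. By Lemma~\ref{map}, almost surely $m^n$ is bounded and its predictions converge to the truth on $\Y$. Projecting the equation for the mode onto $H^\perp$, we see that every limit point $m$ solves
\begin{equation}\label{lim}
G(m):=\big(\Pi_Hm,\ \Pi_{H^\perp}(Q^0m+\nabla\ell_0(m))\big)=\big(\Pi_Hw,\ \Pi_{H^\perp}Q^0m^0\big).
\end{equation}
The solution is unique by strict convexity. So $m^n$ converges to a limit $\bar w$.

\emph{The limit is regular.} The map $G$ is smooth between spaces of dimension $d$, so it sends the null set of non-regular vectors to a null set. The right side of \eqref{lim} is a surjective linear function of $(w,m^0)$. There are countably many pairs $(\Y,\ell_0)$. By Fubini's theorem, for almost every $m^0$, the limit $\bar w$ is regular with probability one. Let $b$ be its best alternative. Since $\X$ is not trapping, $J\ne\emptyset$.

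\emph{Every feature is active somewhere on $\Y$.} If feature $j$ is not, then $q_j^n$ is bounded. With probability bounded below, the draw then has bounded coordinates apart from a very large $j$th coordinate of either prescribed sign. For one of the signs, this selects an alternative with $x_j\ne0$. By the conditional Borel--Cantelli lemma such alternatives are measured infinitely often, a contradiction.

\emph{The departures approach an optimal design.} We now have $q^n_j\to\infty$ for all $j$, and hence $z\to\infty$. Also $k\to\infty$, and $q_j/\bar q_j\to1$ on $J$. By \eqref{tail} and the martingale law of large numbers, $k=o(n)$, and only $o(k)$ of the departures are atypical. These last statements use the adapted quantities $z_x$ only, so they can be applied to each of the finitely many candidates for $b$. Thus \eqref{near} and \eqref{sep} hold eventually, for every $\rho$. Atypical departures do not decrease $\varphi(\bar q)$. Lemma~\ref{alloc}, with $\delta\downarrow0$, gives $\varphi(\bar q/\Gamma)\to\varphi^*$.

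Any limit point of $(N_xt_x/\Gamma)_x$ is therefore an optimal design for $\bar w$ supported on $\Y$. Since $\bar w$ is regular and $b\in\Y$, the space $H$ contains $\{b\}\cup\Ch(\bar w)$. Since $\X$ is not trapping, $H$ contains $\X$. So $\bar w$ predicts every alternative correctly, and $b$ is optimal. Its frequency tends to one, and dominated convergence gives $R_N=o(N)$.

If every alternative has a private feature, the second step alone gives $\Y=\X$, without using regularity. Then all predictions converge to the truth and all variances vanish, for every $m^0$. \qed

\subsection{Two stability lemmas}
The first lemma controls the weights that are active at $b$. Write $J^c$ for these features and $\chi_n=1\{x^n\ne b\}$. A stopping time may use $x^n$ in deciding to stop at time $n$, before the outcome is seen.

\begin{lemma}\label{inc}
Fix a recursive classifier, $w$, a vertex $b$, a bound $B$ and a small $\eps>0$. Suppose that at time $n_0$
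\begin{equation}\label{start}
|m\cdot b-\theta_b|\le\eps,\qquad |q_j/(n_0I_bb_j^2)-1|\le\eps\quad(j\in J^c).
\end{equation}
Run any policy up to a stopping time $\tau\le\infty$ such that $\max_x|m^n\cdot x|\le B$ for $n_0\le n<\tau$ and $\sum_{n_0\le n<\tau}\chi_n/n\le2\eps$. The following has probability tending to one as $n_0\to\infty$, uniformly over states and policies. There is a sequence $\widetilde m^n\in\R^{J^c}$ of total variation at most $C\eps$ such that, for $n_0\le n\le\tau$,
\begin{gather}
|\widetilde m^n-m^n_{J^c}|\le n^{-1/3},\qquad |q^n_j/(nI_bb_j^2)-1|\le C\eps\quad(j\in J^c),\notag\\
|m^n\cdot b-\theta_b|\le Cn^{-1/3}+Cn^{-1/2}\Big(n_0^{1/2}+\sum_{n_0\le i<n}\chi_i\,i^{-1/2}\Big).\label{res}
\end{gather}
\end{lemma}
\begin{proof}
Stop also when $|m^n\cdot b-\theta_b|>\sqrt\eps$ or some $|q_j^n/(nI_bb_j^2)-1|>1/4$. Let $\xi^n$ be the increment of $m_{J^c}$ minus its mean given the past and $x^n$, and let $\xi^n=0$ after stopping. Then $|\xi^n|\le C/n$. By Azuma's inequality, except with probability $C\sum_{n\ge n_0}e^{-cn^{1/3}}$, we have for all $n\ge n_0$ that $|\sum_{i\ge n}\xi^i|\le n^{-1/3}$, and that the centered increments of each $q_j$ up to time $n$ sum to at most $n^{2/3}$ in absolute value. We work on this event.

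Put $\widetilde m^n=m^n_{J^c}+\sum_{i\ge n}\xi^i$ and $r_n=\widetilde m^n\cdot b-\theta_b$. The increments of $\widetilde m$ are the conditional means, so \eqref{loc} gives
\[
|\widetilde m^{n+1}-\widetilde m^n|\le C(|r_n|+n^{-1/3}+\chi_n)/n .
\]
When $x^n=b$, we have $r_{n+1}=r_n-vL_b'(\theta_b+r_n)+O(n^{-4/3})$ with $4/(5nI_b)\le v\le C/n$. Thus, for small $\eps$, at every step
\[
|r_{n+1}|\le\Big(1-\frac1{2n}\Big)|r_n|+\frac{C(n^{-1/3}+\chi_n)}{n}.
\]
Summing gives $\sup|r_n|+\sum|r_n|/n\le C\eps$ for large $n_0$, which bounds the variation of $\widetilde m$. Iterating gives \eqref{res}. There are at most $2\eps n$ departures between $n_0$ and $n$, and at the other steps $\E h_j=I_b+O(\eps)$. This proves the bound on $q_j$. For small $\eps$, these bounds show that the two extra stopping rules never apply.
\end{proof}

The second lemma is deterministic.

\begin{lemma}\label{contr}
Given $c_0,C_0>0$, there are $\eta,C>0$ with the following property. Let $1/\eta\le k_0\le k_1$, and let $0\preceq A_k\preceq C_0I$ be symmetric operators on a Euclidean space. Suppose that $\sum_{k\le i<l}A_i\succeq c_0(l-k)I$ whenever $k\ge k_0$ and $l=\lceil(1+\eta)k\rceil\le k_1$. If
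\[
|r_{k+1}-r_k+A_kr_k/k|\le\eta|r_k|/k+\zeta_k\qquad(k_0\le k<k_1),
\]
with $\zeta_k\ge0$, then $\sum_{k_0\le k\le k_1}|r_k|/k\le C(|r_{k_0}|+\sum\zeta_k)$.
\end{lemma}
\begin{proof}
Consider a block $[k,l)$, so that $\eta k\le l-k\le2\eta k$. Let $Z$ be the sum of the $\zeta_i$ in it. Within the block $|r_i-r_k|=O(\eta|r_k|+Z)$. Hence
\[
r_l=\Big(I-\frac1k\sum_{k\le i<l}A_i\Big)r_k+O(\eta^2|r_k|+Z),
\]
with constants depending on $C_0$ only. For small $\eta$ this gives $|r_l|\le(1-c_0\eta/2)|r_k|+O(Z)$. Sum over consecutive blocks, and use the first estimate inside each block, including the last incomplete one.
\end{proof}

\subsection{Proof of part (a)}
\paragraph{Reduction.}
Take $w_0$ and $b$ from Lemma~\ref{inj}. Let $W$ be a ball around $w_0$ on which $b$ is uniquely best and $\Ch(w)\subset\Ch(w_0)$. We prove the following.

\medskip\noindent\emph{Claim. For every regular $w\in W$ there is a finite history of vertices and outcomes after which, with probability at least $1/2$ under $w$, only $\{b\}\cup\Ch(w)$ is measured and the frequency of $b$ tends to one.}

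\medskip
To deduce (a), choose $e$ orthogonal to $\{b\}\cup\Ch(w_0)$ with $e\cdot x>0$ for some $x\in\X$. For a large fixed $\Lambda$, no member of $\{b\}\cup\Ch(w_0)$ is optimal anywhere on $W+\Lambda e$. The history in the claim has positive probability under $w+\Lambda e$. Given the history, the event in the claim has the same probability under $w+\Lambda e$ as under $w$, because the two vectors agree on everything that is measured. So with positive probability under the prior, an inferior alternative has limiting frequency one. Fatou's lemma gives linear regret.

Fix a regular $w\in W$, and put $\bar w=w$ and $S=\Ch(w)$. Assume for now that $J\ne\emptyset$. We choose $\delta,\rho,\eps$ small, in this order, and then $n_0$ large.

\paragraph{Step 1: the initial history.}
Let $\gamma$ be an optimal design. Choose $\pi$ with support $\V$ and $\pi_b=1-\eps^2$, whose conditional law on $\V_b$ is within $\eps^2$ of the law proportional to $\gamma_x/t_x$. By Proposition~\ref{iid}, there are histories of arbitrarily large length $n_0$ that satisfy \eqref{start}, satisfy \eqref{near} with $\eps$ in place of $\rho$, and satisfy
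\begin{equation}\label{eff}
\varphi(\bar q)\ge(1-3\delta)\,\varphi^*\,\Gamma .
\end{equation}
We may also require $\frac12\le N_x/(\pi_xn_0)\le2$ and $|f_x-\sigma(\theta_x)|\le\eps$ on $\V$. Start Thompson sampling from such a history. Let $k_0$ be its number of departures, so that $\eps^2n_0/2\le k_0\le2\eps^2n_0$.

\paragraph{Step 2: the allocation stays near $q^*$.}
Call a departure at time $n$ \emph{forbidden} if it is atypical or if $n<k^2$. Let $\tau$ be the first time $n\ge n_0$ at which a forbidden departure is selected or the \emph{state conditions} fail. The state conditions are \eqref{near} and $q_j\ge nI_bb_j^2/2$ for $j\in J^c$.

Since $q^*$ is the unique maximizer, \eqref{eff} implies
\begin{equation}\label{shape}
|\bar q/\Gamma-q^*|\le\omega,\qquad\text{where }\omega=\omega(\delta)\to0\text{ as }\delta\to0 .
\end{equation}
In particular every $\bar q_j$ is of order $k$. At a departure before $\tau$ we have $n\ge k^2$, so \eqref{sep} holds. By Lemma~\ref{alloc} the departure preserves \eqref{eff}. By induction, \eqref{eff} and \eqref{shape} hold up to time $\tau$. The same lemma and \eqref{shape} show that, for small $\delta$, every departure before $\tau$ is to $S$.

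While the state conditions hold, all precisions are at least $ck$, so $z^2\ge ck$. By \eqref{tail}, the probability that a forbidden departure is selected while they hold is at most
\[
M\sum_{k\ge k_0}\big(k^2e^{-ck}+e^{-c\delta k}\big),
\]
which tends to zero as $n_0\to\infty$. Up to time $\tau$ we have $k\le\max(k_0,\sqrt n+1)$. The claim follows once we show that, with probability tending to one, the state conditions hold at all finite times $n\le\tau$.

\paragraph{Step 3: the retrained classifier.}
All the initial counts $N_x$, $x\in\V$, are large. With probability tending to one, every $f_x$ stays within $2\eps$ of $\sigma(\theta_x)$ forever. Lemma~\ref{map} with $\Y=\V$ then keeps all predictions within $C\eps$ of the truth. Hence $q_j=(1+O(\eps))\sum_xN_xI_xx_j^2$ for every $j$. The state conditions follow, since $\eps$ is small compared with $\rho$.

\paragraph{Step 4: the recursive classifiers.}
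We have $\sum_{n_0\le n<\tau}\chi_n/n\le\sum_{k\ge k_0}k^{-2}\le\eps$, so Lemma~\ref{inc} applies. It gives the state condition on $J^c$. Index the departures before $\tau$ by the current value of $k$. Departure $k$ occurs at a time $n\ge k^2$, so \eqref{res} gives, for large $k_0$,
\begin{equation}\label{bres}
|(m-w)\cdot b|\le k^{-1/3}\qquad\text{at departure }k .
\end{equation}

The coordinates in $J$ change only at departures, and $m_J$ changes by $O(1/k)$. As in Lemma~\ref{inc}, add the remaining martingale noise to $m_J$. This gives a sequence $\widetilde m_J$ whose increments are the conditional means. With probability tending to one, for all $k$, we have $|\widetilde m_J-m_J|\le k^{-1/3}$ and the centered increments of each $q_j$, $j\in J$, sum to at most $k^{2/3}$ in absolute value. Together with the sequence from Lemma~\ref{inc}, this defines $\widetilde m\in\R^d$ with $|\widetilde m-m|\le2k^{-1/3}$.

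Let $Q^*=\operatorname{diag}(q^*)$ and $U=(Q^*)^{-1}\spn\{a_J:a\in S\}$, with the inner product given by $Q^*$. By the injectivity in Lemma~\ref{inj}, for each $e\in\R^d$ there is a unique $\Pi e\in U$ such that
\[
(a-b)\cdot e=a_J\cdot\Pi e\qquad(a\in S).
\]
The map $\Pi$ is linear, depends only on the predictions $x\cdot e$, and is the identity on $U\subset\R^J\subset\R^d$. Let $r_k=\Pi(\widetilde m-w)$, evaluated just before departure $k$. Then $|r_{k_0}|\le C\eps$.

Suppose that departure $k$ is to $a$. By \eqref{bres}, $(m-w)\cdot a=a_J\cdot r_k+O(k^{-1/3})$. By \eqref{near} and \eqref{shape}, $q_j=\Gamma q_j^*(1+O(\rho+\omega))$ on $J$. So by \eqref{loc} the increment of $\widetilde m_J$ is
\begin{equation}\label{incr}
-\frac{A_kr_k}{k}+O\Big(\frac{(\rho+\omega)|r_k|}{k}+k^{-4/3}\Big),\qquad
A_kr=\frac{kI_a}{\Gamma}\,(a_J\cdot r)\,(Q^*)^{-1}a_J .
\end{equation}
The operators $A_k$ are bounded, symmetric and positive semidefinite on $U$. Applying $\Pi$ gives
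\[
|r_{k+1}-r_k+A_kr_k/k|\le C(\rho+\omega)|r_k|/k+\zeta_k .
\]
Here $\zeta_k$ is a constant times the sum of $k^{-4/3}$ and the variation of $\widetilde m_{J^c}$ between the two departures. Thus $\sum\zeta_k\le C\eps$.

We check the excitation hypothesis of Lemma~\ref{contr}. Since $w$ is regular and $b_J=0$, the form $\sum_a\gamma_a(a_J\cdot r)^2$ is positive definite on $U$ for every optimal design $\gamma$. By compactness there are $c_1,\delta_1>0$ such that this form is at least $c_1|r|^2$ for every probability vector $\gamma$ on $S$ with $|\sum\gamma_au_a-q^*|\le\delta_1$. These constants fix $c_0$, and hence $\eta$, independently of $\delta$. For a block of departures $[k,\lceil(1+\eta)k\rceil)$, let $\gamma_a$ be the share of $a$ in the increase of $\Gamma$. Applying \eqref{shape} at both ends gives $|\sum\gamma_au_a-q^*|\le C\omega/\eta$. We take $\delta$ and $\rho$ so small that $C\omega/\eta\le\delta_1$ and $C(\rho+\omega)\le\eta$.

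Lemma~\ref{contr} now gives $\sum|r_k|/k\le C\eps$. By \eqref{incr}, the total variation of $\widetilde m_J$ is at most $C\eps$. Hence $|(m^n-w)\cdot x|\le C\eps$ for all $x\in\X$ and $n\le\tau$. By \eqref{loc}, $\E h_j=I_a+O(\eps)$ at a departure to $a$, so $|q_j/\bar q_j-1|\le C\eps$ on $J$. Taking $C\eps<\rho$ proves the state conditions.

\paragraph{The case $J=\emptyset$.}
In Step 1 take any $\pi$ with support $\V$ and $\pi_b=1-\eps^2$. Omit all conditions on $J$ and forbid every departure. Under the state conditions $z^2\ge cn$, so a departure has total probability at most $M\sum_{n\ge n_0}e^{-cn}$. Step 3 or Lemma~\ref{inc} maintains the state conditions. This completes the proof. \qed

\section{Proof of Theorem~\ref{force}}
(a) Every alternative is measured infinitely often. By Lemma~\ref{map}, the predictions converge to the truth and the variances vanish. Since $p_n\to0$, the probability of an inferior choice tends to zero.

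(b) Let $b$ be a vertex with no zero entry, and fix any $w$. Using the intercept, choose $w'$ with $w'\cdot b=w\cdot b$ for which $b$ is uniquely best, with smallest gap $\Delta$. Apply Proposition~\ref{iid} under $w'$, with $\pi_b=1-\eps^2$ and support $\V$. This gives arbitrarily long histories that satisfy \eqref{start} and whose predictions are within $\eps$ of those of $w'$. Each has positive probability under $w$.

Continue under $w$. Stop when a prediction is more than $\Delta/3$ from that of $w'$, or some $q_j<nI_bb_j^2/2$, or $\sum_{n_0\le i<n}\chi_i/i>\eps$. Before stopping, a departure has probability at most $p_n+Me^{-cn/\alpha_n}$. Moreover
\[
\sum_n\frac{p_n+Me^{-cn/\alpha_n}}{n}<\infty .
\]
By Markov's inequality, the third rule applies with probability tending to zero as $n_0\to\infty$. By Lemma~\ref{inc}, so do the first two. If we never stop, then $\sum\chi_n/n<\infty$, and $b$ has limiting frequency one. This event has positive probability for every $w$, including those for which $b$ is inferior.

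(c) Necessity is part (b). For sufficiency, all precisions equal a common value $q\le Cn$, and $q\to\infty$ by Appendix~\ref{app:kg}. Put $Z=|m-w|^2$ and $D_x=(m\cdot x-\theta_x)L_x'(m\cdot x)\ge0$. Given that $x$ is measured,
\[
\E[Z'-Z]=\E\Big[\frac{2yg(\mu-\theta_x)}{q}+\frac{d\,g^2}{q^2}\Big]=-\frac{2D_x}{q}+\text{error}.
\]
For the probit link, the error is $O((1+Z)/q^2)$ by \eqref{glob}, and $\sum q^{-2}<\infty$ because $q$ grows linearly.

For the logistic link, the error is $O((1+|\mu|)/q^2)$. When $|\mu-\theta_x|\ge1$ we have $D_x\ge c|\mu-\theta_x|$, so the error is at most $D_x/q$ once $q$ is large. When $|\mu-\theta_x|<1$ we have $h_j\ge c$, so the error is at most $C\,\E[1/q-1/q']$. These terms have a finite expected sum.

For both links, we average over $x$ and apply the Robbins--Siegmund theorem. It shows that $Z$ converges and $\sum_n(p_n/n)\sum_xD_x<\infty$. So the predictions converge to the truth along a subsequence. Since $m^n-m^0\in\spn\X$ and $Z$ converges, they converge along the whole sequence. Conclude as in (a). \qed

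\section{Proof of Proposition~\ref{coin}}
Fix $w$ with $\theta=\sum_jw_j\ne0$, and let $b$ be the alternative with last entry $1+\delta\operatorname{sign}\theta$. The policy chooses $b$ exactly when $\widehat w_d$ has the sign of $\theta$.

At $\delta=0$ the alternatives coincide and all coordinates of $m^n$ are equal. Proposition~\ref{iid}, whose proof allows a single alternative, gives $m_j^n\to\theta/d$ and $q_j^n/n\to I_b$. Fix a small $\eps$ and then a large $n_0$. Whichever alternatives are chosen, the outcome probabilities and the updates up to time $n_0$ converge as $\delta\to0$ to those at $\delta=0$. So for small $\delta$, with probability close to one, the state at $n_0$ satisfies \eqref{start} and $|m_j-\theta/d|\le\eps$ for all $j$.

The constants in Lemma~\ref{inc} are uniform over $\delta\le1/2$. Stop at the first departure, or when some $|m_j-\theta/d|>|\theta|/(2d)$, or when $q_d<nI_bb_d^2/2$. The lemma excludes the last two rules with probability close to one. The first has probability at most $\sum_{n\ge n_0}e^{-cn}$, uniformly in $\delta$.

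Hence the probability that eventually only $b$ is measured tends to one as $\delta\to0$. The alternative $b$ is inferior exactly when $w_d\,\theta<0$. The centered Gaussians $w_d$ and $\theta$ have correlation $d^{-1/2}$, so this event has probability $\pi^{-1}\arccos(d^{-1/2})$. \qed

\end{document}
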